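\documentclass[11pt]{article}

\usepackage{latexsym,amsmath}

\newcommand{\inn}{\mathbf{in}}
\newcommand{\out}{\mathbf{out}}
\newcommand{\lar}{\leftarrow}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cln}{\!:\!}
\newcommand{\pcomp}{\mathit{pcomp}}
\newcommand{\diff}{\mathrm{diff}}
\newcommand{\cf}{\mathrm{cf}}
\newcommand{\TT}{{\cal T}}
\newcommand{\FF}{{\cal F}}
\newcommand{\MM}{{\cal M}}
\newcommand{\ov}{\overline}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\pagestyle{plain}

\title{The minimality principle for annotated revision programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Annotated revision programs specify updates of databases whose entries
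carry degrees of confidence. Marek, Pivkina and Truszczy\'nski proved that
a justified revision changes the initial database minimally, provided that
the annotations form a Boolean algebra and that both the database and the
revision are consistent. We remove all three assumptions. Over every
lattice allowed in their framework, every justified revision makes a
minimal change among the models that have the same conflict as it does.
For a consistent revision these are just the consistent models. We then
extend the semantics to arbitrary complete lattices with a De Morgan
complement. There the principle, stated without reference to least
changes, holds if and only if the lattice is modular. For modular lattices
and finitely many atoms we characterize the families that arise as the
consistent justified revisions of a database. For finite Boolean algebras
and finitely many atoms we find the largest possible number of revisions
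and prove a converse to the shifting theorem.
\end{abstract}

\section{Introduction}

A revision program is a set of rules that constrain a database and also
say how a database violating them is to be repaired. The formalism is due
to Marek and Truszczy\'nski \cite{mt98}. Its rules are built of
expressions $\inn(a)$ and $\out(a)$, which assert the presence and the
absence of an atom $a$. To a program $P$ and an initial database $I$ the
semantics assigns a collection of models of $P$, the {\em $P$-justified
revisions} of $I$.

\begin{example}\label{first}{\rm
The rules $\out(a)\lar\inn(b)$ and $\out(b)\lar\inn(a)$ forbid $a$ and $b$
to be present together. Their models are $\{a\}$, $\{b\}$ and $\emptyset$.
The first two are the justified revisions of the database $\{a,b\}$. The
third one deletes more than is needed.
}\hfill$\Box$
\end{example}

Example \ref{first} is an instance of the {\em minimality principle} of
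\cite{mt98}: if $R$ is a $P$-justified revision of $I$, then no other
model $B$ of $P$ satisfies $B\div I\subseteq R\div I$, where $\div$ is the
symmetric difference. The inclusion can be read in two ways. It says that
$B$ is obtained by performing a part of the change that leads to $R$. It
also says that $B$ lies between $I$ and $R$, that is,
$I\cap R\subseteq B\subseteq I\cup R$.

Fitting \cite{fit95} attached degrees of confidence, or {\em annotations},
to the expressions $\inn(a)$ and $\out(a)$. A database then becomes a
valuation, which records evidence for and against each atom and may be
incomplete or inconsistent. Marek, Pivkina and Truszczy\'nski \cite{mpt02}
(see also \cite{piv01}) amended Fitting's semantics and carried the basic
theorems of revision programming over to every complete infinitely
distributive lattice of annotations with a De Morgan complement. The
minimality principle was the exception. With $\diff(B,I)$ standing for the
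least change that transforms $I$ into $B$, they proved the following.

\begin{theorem}[{\cite[Theorem 5.19]{mpt02}}]\label{old}
Suppose that the annotations form a Boolean algebra with its usual
complement, that $I$ is consistent, and that $R$ is a consistent
$P$-justified revision of $I$. Then $\diff(R,I)$ is minimal among the
valuations $\diff(B,I)$, where $B$ ranges over the consistent models of
$P$.
\end{theorem}

This leaves out numerical annotations from $[0,1]$, as well as
inconsistent information, two of the main reasons for using annotations.
Examples in \cite{mpt02} show that the key lemma of the proof is false for
$[0,1]$, and that the conclusion as stated is false for inconsistent
revisions. Minimality was later studied in depth by Caroprese and
Truszczy\'nski \cite{ct11}, but for programs without annotations. We know
of no result on annotated programs that goes beyond Theorem \ref{old}.

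Our aim is to determine the exact scope of the minimality principle. We
recall the necessary notions in Section \ref{prelim}. In Section
\ref{inertia} we define justified revisions without assuming
distributivity. The theory of this case was left as a research topic in
\cite[Section 7]{mpt02}. We show that over a modular lattice a justified
revision $R$ of $I$ is the least model containing the information common
to $I$ and $R$. This is an annotated form of the description by inertia
sets used in \cite{mt98,ct11}, and it replaces the Boolean computations of
\cite{mpt02}.

Section \ref{minimal} contains the main result, Theorem \ref{main}. It
establishes both readings of the minimality principle for every modular
lattice, every initial valuation and every justified revision. The
consistency assumptions give way to a comparison of the {\em conflicts} of
the revision and of the competing model. For infinitely distributive
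lattices it follows that $\diff(R,I)$ is always minimal among the models
having the same conflict as $R$. In particular, Theorem \ref{old} stays
true in the framework of \cite{mpt02} when its first two hypotheses are
simply deleted.

In Section \ref{modularity} we prove that the assumption of modularity
cannot be weakened. Over every non-modular lattice both readings fail,
even for consistent valuations. We also determine the lattices over which
the other basic properties of justified revisions hold.

In Section \ref{families} we show that, for modular lattices and finitely
many atoms, the conditions found in the earlier sections are the only
constraints on families of justified revisions. For finite Boolean
algebras this yields exact bounds on the number of revisions and a
converse to the shifting theorem of \cite{mpt99,mpt02}. Section
\ref{concl} lists some open questions.

\section{Preliminaries}\label{prelim}

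We begin with an example that lies outside the scope of Theorem \ref{old}.
The notions it uses are defined below and in Section \ref{inertia}.

\begin{example}\label{valve}{\rm
Let the atom $a$ mean that a valve is open, and let annotations come from
$[0,1]$. A controller raises its confidence in either state of the valve
to $0.8$ as soon as the evidence for that state reaches $0.5$:
\[
(\inn(a)\cln 0.8)\lar(\inn(a)\cln 0.5),\qquad
(\out(a)\cln 0.8)\lar(\out(a)\cln 0.5).
\]
The ambiguous reading $I(a)=\la 0.5,0.5\ra$ has three justified revisions,
\[
R_1(a)=\la 0.8,0.2\ra,\qquad R_2(a)=\la 0.2,0.8\ra,\qquad
R_3(a)=\la 0.8,0.8\ra .
\]
The least changes producing them are $\la 0.8,0\ra$, $\la 0,0.8\ra$ and
$\la 0.8,0.8\ra$. Thus the inconsistent revision $R_3$ needs a larger
change than the model $R_1$ does. Still, $R_3$ is economical in another
sense: no other model lies between $I$ and $R_3$.
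}\hfill$\Box$
\end{example}

Our terminology follows \cite{fit95,mpt02}, but we assume less about the
annotations. We fix a nonempty set $U$ of {\em atoms} and a complete
lattice $\TT$ with $\bot\neq\top$, equipped with a {\em De Morgan
complement} $\alpha\mapsto\ov\alpha$, that is, an order reversing
involution. The lattice is {\em modular} if
\[
\alpha\leq\beta\quad\mbox{implies}\quad
\beta\wedge(\gamma\vee\alpha)=(\beta\wedge\gamma)\vee\alpha .
\]
It is {\em infinitely distributive} if binary joins distribute over
arbitrary meets, and dually. This is the standing assumption of
\cite{mpt02}. It guarantees that there is a least $\gamma$ with
$\beta\leq\alpha\vee\gamma$, denoted by $\pcomp(\alpha,\beta)$.

The interval $\TT_{[0,1]}$ with $\ov\alpha=1-\alpha$ is infinitely
distributive. So is the algebra $\TT_X$ of subsets of a nonempty set $X$
of experts, with the set-theoretic complement. Every distributive lattice
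is modular. A modular lattice that is not distributive is obtained by
placing three or more incomparable values between $\bot$ and $\top$.
Another example is the lattice of subspaces of a Euclidean space of
dimension at least two, with the orthogonal complement.

A {\em valuation} is a mapping $B\colon U\to\TT^2$. If
$B(a)=\la\alpha,\beta\ra$, we also write $B(\inn(a))=\alpha$ and
$B(\out(a))=\beta$. The expressions $\inn(a)$ and $\out(a)$ are {\em
revision atoms}. We write $B\leq_k B'$ if $B(l)\leq B'(l)$ for every
revision atom $l$. Under this ordering the valuations form a complete
lattice with meet $\otimes$, join $\oplus$, and bounds $V_\bot$ and
$V_\top$. Being a power of $\TT$, it is modular, distributive or
infinitely distributive whenever $\TT$ is. The {\em conflation}
$-\la\alpha,\beta\ra=\la\ov\beta,\ov\alpha\ra$, applied at every atom, is
an order reversing involution of this lattice. A valuation $B$ is {\em
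consistent} if $B\leq_k -B$.

Valuations also describe changes. The result of applying a change $C$ to
$I$ is
\[
I\circ C=(I\otimes -C)\oplus C .
\]
Clearly, $C\leq_k I\circ C\leq_k I\oplus C$. If $I\circ C=B$, we say that
$C$ {\em transforms} $I$ into $B$. For infinitely distributive $\TT$, the
{\em difference} $\diff(B,I)$ is the meet of all such changes. It equals
$V_\top$ if there are none. We will use the following fact.

\begin{lemma}[{\cite[Lemma 5.15]{mpt02}}]\label{least}
Let $\TT$ be infinitely distributive. If some change transforms $I$ into
$B$, then so does $\diff(B,I)$.
\end{lemma}

An {\em annotated revision program} (briefly, a {\em program}) is a set of
rules
\begin{equation}\label{rule}
(l\cln\alpha)\lar(l_1\cln\beta_1),\ldots,(l_n\cln\beta_n),
\end{equation}
where $l,l_i$ are revision atoms and $\alpha,\beta_i\in\TT$. A valuation
$B$ {\em satisfies} $(l\cln\alpha)$ if $\alpha\leq B(l)$. It is a {\em
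model} of $P$ if it satisfies the head of every rule of $P$ whose body it
satisfies. Let $T_P(B)(l)$ be the join of all $\alpha$ such that
$(l\cln\alpha)$ is the head of a rule of $P$ with the body satisfied by
$B$. The operator $T_P$ (written $T^b_P$ in \cite{mpt02}) is monotone, and
$B$ is a model of $P$ exactly when $T_P(B)\leq_k B$. Hence the meet of two
models is a model. By the Knaster--Tarski theorem \cite{ta55}, $T_P$ has a
least fixpoint, which is also the least model of $P$. It is called the
{\em necessary change} and denoted by $NC(P)$. Finally, $B$ is an {\em
s-model} of $P$ if $T_P(B)\leq_k B\leq_k T_P(B)\oplus -T_P(B)$.

\section{Justified revisions and inertia}\label{inertia}

The reduct of \cite{mpt02} rests on the idea that a premise $(l\cln\beta)$
is established once we derive some $(l\cln\gamma)$ with
$\beta\leq I(l)\vee\gamma$. Without distributivity there may be no least
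such $\gamma$, so we admit all of them.

\begin{definition}\label{defjr}
Let $P$ be a program and let $I$ and $R$ be valuations. For each rule
(\ref{rule}) of $P$ whose body is satisfied by $R$, the {\em reduct}
$P_R|I$ contains all rules
\[
(l\cln\alpha)\lar(l_1\cln\gamma_1),\ldots,(l_n\cln\gamma_n)
\]
such that $\beta_i\leq I(l_i)\vee\gamma_i$ for $1\leq i\leq n$. It has no
other rules. We call $R$ a {\em $P$-justified revision} of $I$ if
$R=I\circ NC(P_R|I)$.
\end{definition}

When $\TT$ is infinitely distributive, the reduct of \cite{mpt02} keeps
only the rule with $\gamma_i=\pcomp(I(l_i),\beta_i)$. Our additional rules
have the same head and stronger bodies, so they do not affect the
associated operator. Thus Definition \ref{defjr} gives exactly the
justified revisions of \cite{mpt02} whenever those are defined.

\begin{lemma}\label{operator}
For every valuation $X$, $T_{P_R|I}(X)=T_P(R\otimes(I\oplus X))$.
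\end{lemma}
Proof. A rule (\ref{rule}) gives rise to a rule of the reduct with the
body satisfied by $X$ if and only if $\beta_i\leq R(l_i)$ and
$\beta_i\leq I(l_i)\vee X(l_i)$ for all $i$. (For the ``if'' part take
$\gamma_i=X(l_i)$.) These inequalities say that $R\otimes(I\oplus X)$
satisfies the body of (\ref{rule}). \hfill$\Box$

\medskip
The next lemma extends Lemma 5.4 and Theorem 5.5 of \cite{mpt02} to all
our lattices.

\begin{lemma}\label{support}
Let $R$ be a $P$-justified revision of $I$. Then $NC(P_R|I)=T_P(R)$, the
valuation $R$ is an s-model of $P$, and $I\otimes -R\leq_k R$.
\end{lemma}
Proof. Let $C=NC(P_R|I)$. Since $R=I\circ C\leq_k I\oplus C$, Lemma
\ref{operator} gives $C=T_P(R\otimes(I\oplus C))=T_P(R)$. Next,
$C\leq_k R\leq_k -C\oplus C$, so $R$ is an s-model. Finally,
$-R\leq_k -C$, and hence $I\otimes -R\leq_k I\otimes -C\leq_k R$.
\hfill$\Box$

\medskip
For programs without annotations, justified revisions can be described by
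means of the {\em inertia set}, which consists of the revision atoms true
both before and after the revision \cite{mt98,ct11}. Its counterpart here
is the valuation $I\otimes R$.

\begin{definition}
A valuation $R$ is a {\em $P$-inertial revision} of $I$ if
$R=I\circ T_P(R)$ and $R\leq_k B$ for every model $B$ of $P$ such that
$I\otimes R\leq_k B$.
\end{definition}

The first condition implies that $R$ is a model of $P$. So the second one
says that $R$ is the least model above $I\otimes R$.

\begin{theorem}\label{char}
Every $P$-inertial revision of $I$ is a $P$-justified revision of $I$. If
$\TT$ is modular, the converse holds as well.
\end{theorem}
Proof. Let $C=NC(P_R|I)$. Assume first that $R$ is inertial, and put
$M=R\otimes(I\oplus C)$. By Lemma \ref{operator},
$C=T_P(M)\leq_k T_P(R)\leq_k R$. Hence $T_P(M)=C\leq_k M$, that is, $M$ is
a model of $P$. Since $I\otimes R\leq_k M\leq_k R$, we get $M=R$.
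Therefore $C=T_P(R)$ and $R=I\circ C$.

Assume now that $\TT$ is modular and that $R$ is justified. By Lemma
\ref{support}, $R=I\circ T_P(R)$ and $R$ is a model of $P$. Let $B$ be a
model with $I\otimes R\leq_k B$, and put $M=B\otimes R$. Then $M$ is a
model and $I\otimes R\leq_k M\leq_k R$. By the modular law,
\[
R\otimes(I\oplus M)=(R\otimes I)\oplus M=M .
\]
Lemma \ref{operator} now gives $T_{P_R|I}(M)=T_P(M)\leq_k M$. Thus $M$ is
a model of the reduct, and so $C\leq_k M$. Moreover, $I\otimes -C$ is
below both $I$ and $R$, and hence below $M$. It follows that
$R=(I\otimes -C)\oplus C\leq_k M\leq_k B$. \hfill$\Box$

\section{The minimality principle}\label{minimal}

In \cite{mpt02}, Theorem \ref{old} is derived from a transfer property of
Boolean algebras (Theorem 5.18 there): a consistent justified revision $R$
of a consistent $I$ is also a justified revision of every $B$ with
$\diff(R,B)\leq_k\diff(R,I)$. This property is false in general, so we
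will need a different argument.

\begin{example}{\rm
Over $\TT_{[0,1]}$, let $U=\{a\}$ and take the valuations
$R(a)=\la 0.3,0.7\ra$, $I(a)=\la 0.1,0.6\ra$ and $B(a)=\la 0.2,0.5\ra$ of
\cite[Example 5.17]{mpt02}. They satisfy $\diff(R,B)=\diff(R,I)=R$. Let
$P$ consist of
\[
(\inn(a)\cln 0.3)\lar(\out(a)\cln 0.6),\qquad
(\out(a)\cln 0.7)\lar(\out(a)\cln 0.6).
\]
Then $NC(P_R|I)=R$ and $NC(P_R|B)=V_\bot$. Hence $R$ is a $P$-justified
revision of $I$ but not of $B$.
}\hfill$\Box$
\end{example}

To treat inconsistent valuations we need a way to compare their
inconsistencies. If $X\leq_k B$ is a piece of evidence contained in $B$,
then $X\otimes -B$ is the part of $X$ that $B$ does not contest.

\begin{definition}
A valuation $Z$ {\em covers the conflicts} of a valuation $B$ if
$X\leq_k(X\otimes -B)\oplus Z$ for every $X\leq_k B$. If $\TT$ is
infinitely distributive, the {\em conflict} of $B$, denoted by $\cf(B)$,
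is the least valuation $Z$ such that $B\leq_k -B\oplus Z$.
\end{definition}

Explicitly, $\cf(B)(l)=\pcomp((-B)(l),B(l))$. It is immediate that
$\cf(B)\leq_k B$, and that $\cf(B)=V_\bot$ if and only if $B$ is
consistent. Let $B(a)=\la\alpha,\beta\ra$. Over $\TT_X$, both components
of $\cf(B)(a)$ equal $\alpha\cap\beta$, the set of experts who contradict
themselves about $a$. Over $\TT_{[0,1]}$, $\cf(B)(a)$ equals $B(a)$ if
$\alpha+\beta>1$, and $\la 0,0\ra$ otherwise.

\begin{lemma}\label{cover}
Every valuation covers the conflicts of a consistent valuation. If $\TT$
is infinitely distributive, then $Z$ covers the conflicts of $B$ if and
only if $\cf(B)\leq_k Z$.
\end{lemma}
Proof. If $X\leq_k B\leq_k -B$, then $X\otimes -B=X$. This proves the
first assertion. If $Z$ covers the conflicts of $B$, then taking $X=B$ we
get $B\leq_k -B\oplus Z$. Conversely, if $X\leq_k B\leq_k -B\oplus Z$,
then $X=(X\otimes -B)\oplus(X\otimes Z)$ by distributivity. \hfill$\Box$

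\medskip
We can now state the main theorem. Its first part says that a justified
revision retains a maximal portion of the initial valuation. The other two
parts correspond to the two readings of the minimality principle.

\begin{theorem}\label{main}
Let $\TT$ be modular, let $I$ be any valuation, and let $R$ be any
$P$-justified revision of $I$. Let $B$ be a model of $P$ whose conflicts
are covered by $R$ (for instance, any consistent model).
\begin{enumerate}
\item If $I\otimes R\leq_k B$, then $R\leq_k B$ and
$I\otimes B=I\otimes R$.
\item If $I\otimes R\leq_k B\leq_k I\oplus R$, then $B=R$.
\item Assume also that $B$ covers the conflicts of $R$ (for instance, that
$R$ is consistent). If $R=I\circ C$ and $B=I\circ D$ for some changes
$D\leq_k C$, then $B=R$.
\end{enumerate}
\end{theorem}
Proof. By Lemma \ref{support}, $I\otimes -R\leq_k R$. By Theorem
\ref{char}, $R$ is inertial.

(1) Since $R$ is inertial, $R\leq_k B$. Hence $-B\leq_k -R$. We use the
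assumption that $R$ covers the conflicts of $B$, with $X=I\otimes B$:
\[
I\otimes B\leq_k(I\otimes B\otimes -B)\oplus R
\leq_k(I\otimes -R)\oplus R=R .
\]
Thus $I\otimes B\leq_k I\otimes R$. The opposite inequality follows from
$R\leq_k B$.

(2) By (1) and the modular law,
\[
B=B\otimes(I\oplus R)=(B\otimes I)\oplus R=(I\otimes R)\oplus R=R .
\]

(3) We have $D\leq_k C\leq_k R$, and therefore
$I\otimes -R\leq_k I\otimes -D\leq_k B$. We use the assumption that $B$
covers the conflicts of $R$, with $X=I\otimes R$:
\[
I\otimes R\leq_k(I\otimes R\otimes -R)\oplus B=B .
\]
By (1), $R\leq_k B$ and $I\otimes B\leq_k R$. Now
$I\otimes -D\leq_k I\otimes B\leq_k R$ and $D\leq_k R$. Hence
$B=(I\otimes -D)\oplus D\leq_k R$, and so $B=R$. \hfill$\Box$

\medskip
In the framework of \cite{mpt02} we obtain the following strengthening of
Theorem \ref{old}.

\begin{theorem}\label{diffmin}
Let $\TT$ be infinitely distributive, let $I$ be any valuation, and let
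$R$ be any $P$-justified revision of $I$. Then $\diff(R,I)$ is minimal in
the family
\[
\{\diff(B,I): B\mbox{ is a model of }P\mbox{ and }\cf(B)=\cf(R)\}.
\]
In particular, if $R$ is consistent, then $B$ may range over all
consistent models of $P$. If both $R$ and $I$ are consistent, then $B$ may
range over all models of $P$.
\end{theorem}
Proof. Let $B$ be a model of $P$, put $C=\diff(R,I)$ and $D=\diff(B,I)$,
and assume that $D\leq_k C$. We have to show that $D=C$. If no change
transforms $I$ into $B$, then $D=V_\top$ and we are done. Otherwise
$R=I\circ C$ and $B=I\circ D$ by Lemma \ref{least}. If $\cf(B)=\cf(R)$,
then this valuation is below both $B$ and $R$. By Lemma \ref{cover}, each
of $B$ and $R$ covers the conflicts of the other. Theorem \ref{main}(3)
gives $B=R$, and so $D=C$.

For the last assertion it suffices to check that $B=I\circ D$ is
consistent when $I$ and $R$ are. We have $D\leq_k R\leq_k -R\leq_k -D$ and
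$I\leq_k -I$. Hence both $I\otimes -D$ and $D$ are below
$(-I\oplus D)\otimes -D=-B$. \hfill$\Box$

\medskip
Neither of the two conditions on conflicts in Theorem \ref{main} can be
omitted.

\begin{example}{\rm
Let $U=\{a\}$, $P=\{(\inn(a)\cln\top)\lar\ \}$ and
$I(a)=\la\top,\top\ra$. The only justified revision is the consistent
valuation $R(a)=\la\top,\bot\ra$. The model $B=I=I\circ V_\bot$ has a
conflict not covered by $R$, and it violates all three conclusions. The
additional assumption of part (3) is needed because of $R=R_3$ and $B=R_1$
in Example \ref{valve}. The same phenomenon is behind
\cite[Example 5.20]{mpt02}.
}\hfill$\Box$
\end{example}

\begin{remark}\label{alllattices}
The proofs of parts (1) and (3) of Theorem \ref{main} use modularity only
to conclude that $R$ is inertial. For inertial revisions, these parts hold
over every complete lattice with a De Morgan complement.
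\end{remark}

\section{The role of modularity}\label{modularity}

In this section we show that modularity is necessary for the minimality
principle. By a {\em pentagon} we mean a triple $(\alpha,\beta,\gamma)$ of
elements of $\TT$ such that
\[
\alpha<\beta,\qquad \beta\wedge\gamma\leq\alpha,\qquad
\beta\leq\alpha\vee\gamma .
\]
We use two classical facts, due to Dedekind and Birkhoff (see
\cite[Chapter 4]{dp02}). A lattice is modular if and only if it has no
pentagon. A modular lattice that is not distributive has three pairwise
incomparable elements whose pairwise meets coincide and whose pairwise
joins coincide.

Our counterexamples involve a single atom $a$. We identify a pair
$\la\xi,\eta\ra$ with the valuation that has this value at $a$ and the
value $\la\bot,\bot\ra$ elsewhere. All computations can then be carried
out at $a$. By $P[\xi,\eta]$ we denote the program consisting of the two
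facts $(\inn(a)\cln\xi)\lar$ and $(\out(a)\cln\eta)\lar$. The only
$P[\xi,\eta]$-justified revision of $I$ is $I\circ\la\xi,\eta\ra$.

Least changes need not exist without infinite distributivity. Condition
(4) below therefore expresses the inequality
$\diff(B,I)\leq_k\diff(R,I)$ without them.

\begin{theorem}\label{iff}
The following conditions are equivalent. In (2)--(4), $P$ ranges over all
programs and $I$ over all valuations. In (3) and (4), $R$ ranges over the
consistent $P$-justified revisions of $I$, and $B$ over the consistent
models of $P$.
\begin{enumerate}
\item $\TT$ is modular.
\item Every $P$-justified revision of $I$ is $P$-inertial.
\item If $I\otimes R\leq_k B\leq_k I\oplus R$, then $B=R$.
\item If every change transforming $I$ into $R$ is above some change
transforming $I$ into $B$, then $B=R$.
\end{enumerate}
The equivalence remains true if $I$ is required to be consistent in (2)
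and (3) and, when $\TT$ is finite, also in (4). Moreover, over a
non-modular lattice each part of Theorem \ref{main} fails for some
consistent $I$, $R$ and $B$.
\end{theorem}
Proof. Condition (1) implies the others by Theorems \ref{char} and
\ref{main}. Assume that $\TT$ has a pentagon $(\alpha,\beta,\gamma)$. Put
\[
I=\la\gamma,\bot\ra,\qquad V=\la\alpha,\ov\beta\ra,\qquad
W=\la\beta,\ov\beta\ra .
\]
These valuations are consistent, $V\leq_k W$ and $V\neq W$. The pentagon
inequalities give
\[
I\circ V=V,\qquad I\circ W=W,\qquad I\otimes W\leq_k V,\qquad
W\leq_k I\oplus V .
\]

Let $P_1=P[\alpha,\ov\beta]$. Then $V$ is a $P_1$-justified revision of
$I$, and $W$ is a model of $P_1$ with
$I\otimes V\leq_k W\leq_k I\oplus V$. So (3) fails, and so does Theorem
\ref{main}(2).

Let $P_2=P_1\cup\{(\inn(a)\cln\beta)\lar(\inn(a)\cln\beta)\}$ and
$N=NC((P_2)_W|I)$. The facts of $P_1$ give $V\leq_k N$, whence
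$W\leq_k I\oplus N$. By Lemma \ref{operator}, $N=T_{P_2}(W)=W$. Thus $W$
is a $P_2$-justified revision of $I$. On the other hand, $V$ is a model of
$P_2$, because it does not satisfy the body of the new rule. Since
$I\otimes W\leq_k V$ and $W\not\leq_k V$, both (2) and Theorem
\ref{main}(1) fail. Theorem \ref{main}(3) fails with $C=W$ and $D=V$.

To refute (4), let $I'=\la\gamma,\top\ra$ and
$V'=\la\alpha,\ov\alpha\ra$. As before, $W$ is a $P_2$-justified revision
of $I'$, and $V'$ is a consistent model of $P_2$ different from $W$.
Suppose that $I'\circ\la\xi,\eta\ra=W$, that is,
\[
(\gamma\wedge\ov\eta)\vee\xi=\beta,\qquad \ov\xi\vee\eta=\ov\beta .
\]
Then $\xi\leq\beta$ and $\ov\xi\leq\ov\beta$, so $\xi=\beta$. Also,
$\gamma\wedge\ov\eta\leq\beta\wedge\gamma\leq\alpha$ and
$\eta\leq\ov\beta\leq\ov\alpha$. Hence the smaller change
$\la\alpha,\eta\ra$ transforms $I'$ into $V'$.

Finally, let $\TT$ be finite, and choose the pentagon so that $\beta$ is
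minimal. Every pentagon $(\alpha',\beta',\gamma')$ satisfies
$\beta'<\beta'\vee\gamma'$, since $\gamma'\leq\beta'$ would give
$\gamma'\leq\alpha'$ and then $\beta'\leq\alpha'$. Consequently, the
sublattice $\{\xi:\xi\leq\beta\}$ has no pentagon, and so it is modular.
Suppose that $I\circ\la\xi,\eta\ra=W$. Then $\eta=\ov\beta$ and
$(\beta\wedge\gamma)\vee\xi=\beta$. The modular law below $\beta$ gives
\[
(\beta\wedge\gamma)\vee(\xi\wedge\alpha)
=((\beta\wedge\gamma)\vee\xi)\wedge\alpha=\alpha .
\]
Hence $I\circ\la\xi\wedge\alpha,\eta\ra=V$. Thus (4) fails for $P_2$ with
the consistent valuations $I$, $R=W$ and $B=V$. \hfill$\Box$

\medskip
The program $P_1$ consists of facts. So the failure of condition (3) does
not depend on the way in which Definition \ref{defjr} treats the bodies of
rules.

Let us compare minimality with the other properties of justified revisions
that were proved for infinitely distributive lattices in
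\cite[Theorems 5.6, 5.7 and 5.10--5.12]{mpt02}. They fall into three
groups.

\begin{theorem}\label{others}
\begin{enumerate}
\item Over every lattice $\TT$, justified revisions are unaffected when
premises $(l\cln\beta_1)$, $(l\cln\beta_2)$ of a rule are replaced by
$(l\cln\beta_1\vee\beta_2)$. If $I$ is a model of $P$, then all its
$P$-justified revisions are below $I$. If the model $I$ is consistent,
then it is its own unique $P$-justified revision.
\item The statement ``every s-model of a program $P$ is a $P$-justified
revision of itself'' holds if and only if $\TT$ is modular.
\item The statement ``every $P$-justified revision of $I$ that is an
s-model of $P'$ is a $(P\cup P')$-justified revision of $I$'' holds for
all $P$, $P'$ and $I$ if and only if $\TT$ is distributive.
\end{enumerate}
\end{theorem}
Proof. (1) By Lemma \ref{operator}, justified revisions depend on $P$ only
through $T_P$, and the replacement does not change $T_P$. Let $I$ be a
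model of $P$, let $R$ be any valuation, and let $C=NC(P_R|I)$. Since
$T_{P_R|I}(I)=T_P(R\otimes I)\leq_k I$, we have $C\leq_k I$, and so
$I\circ C\leq_k I$. If $I$ is consistent, then $I\leq_k -I\leq_k -C$ and
$I\circ C=I$.

(2) By Lemma \ref{operator}, $NC(P_I|I)=T_P(I)$. Denote this valuation by
$C$. If $I$ is an s-model and $\TT$ is modular, then
$I\circ C=I\otimes(-C\oplus C)=I$. If $(\alpha,\beta,\gamma)$ is a
pentagon, then $\la\beta,\ov\gamma\ra$ is an s-model of
$P[\alpha,\ov\gamma]$. However, the first component of its justified
revision is $(\beta\wedge\gamma)\vee\alpha=\alpha$.

(3) Let $\TT$ be distributive and let $R$ be a $P$-justified revision of
$I$ that is an s-model of $P'$. Put $C=T_P(R)$, $D=T_{P'}(R)$ and
$E=C\oplus D=T_{P\cup P'}(R)$. Then $R=I\circ C$, $E\leq_k R$ and
$-E=-C\otimes -D$. Hence $I\circ E\leq_k R$. Since
$I\otimes -C\leq_k R\leq_k D\oplus -D$, distributivity gives
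\[
I\otimes -C\leq_k D\oplus(I\otimes -C\otimes -D)\leq_k I\circ E .
\]
Together with $C\leq_k E$, this shows that $R=I\circ E$. As $R$ is
$P$-inertial and every model of $P\cup P'$ is a model of $P$, $R$ is
$(P\cup P')$-inertial. Now apply Theorem \ref{char}.

Conversely, assume the statement. Its case $P=\emptyset$ is the statement
in (2), so $\TT$ is modular. Suppose that $\TT$ is not distributive. Take
pairwise incomparable $\xi,\eta,\zeta$ with common pairwise meet $\mu$ and
common pairwise join $\nu$. Let $P=P[\zeta,\ov\xi]$,
$P'=P[\zeta,\ov\eta]$ and $I=\la\top,\top\ra$. The $P$-justified revision
of $I$ is $\la\nu,\ov\mu\ra$, and it is an s-model of $P'$. But the only
$(P\cup P')$-justified revision of $I$ is
$I\circ\la\zeta,\ov\mu\ra=\la\zeta,\ov\mu\ra$, and $\zeta\neq\nu$. This is
a contradiction. \hfill$\Box$

\section{Families of justified revisions and a converse to the shifting
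theorem}\label{families}

We now ask whether justified revisions obey any constraints besides those
found above. For stable models of finite logic programs the corresponding
answer is known: they form an antichain, and every finite antichain of
finite sets can be obtained (see \cite{ct99}). Throughout this section the
set $U$ is {\em finite}. Programs may be infinite if $\TT$ is.

\begin{lemma}\label{anyop}
Every monotone operator $\Phi$ on valuations is equal to $T_P$ for some
program $P$.
\end{lemma}
Proof. Let $l_1,\ldots,l_n$ be all the revision atoms. For every valuation
$B$ and every revision atom $l$, include in $P$ the rule
\[
(l\cln\Phi(B)(l))\lar(l_1\cln B(l_1)),\ldots,(l_n\cln B(l_n)).
\]
Then $T_P(X)$ is the join of all $\Phi(B)$ with $B\leq_k X$, which is
$\Phi(X)$. \hfill$\Box$

\medskip
The next theorem shows that Lemma \ref{support} and Theorem \ref{char}
tell us everything about which revisions and models can occur together.

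\begin{theorem}\label{complete}
Let $\TT$ be modular and $U$ finite. Let $I$ be a valuation, and let $\FF$
and $\MM$ be sets of valuations. There is a program $P$ such that all
members of $\FF$ are $P$-justified revisions of $I$ and all members of
$\MM$ are models of $P$ if and only if
\begin{enumerate}
\item[(a)] $I\otimes -R\leq_k R$ for every $R\in\FF$, and
\item[(b)] $I\otimes R\leq_k B$ implies $R\leq_k B$, for all $R\in\FF$ and
$B\in\FF\cup\MM$.
\end{enumerate}
\end{theorem}
Proof. $(\Rightarrow)$ This follows from Lemma \ref{support} and Theorem
\ref{char}.\\
$(\Leftarrow)$ Let $\Phi(X)$ be the meet of all $B\in\FF\cup\MM$ such that
$X\leq_k B$. The operator $\Phi$ is monotone, so $\Phi=T_P$ for some $P$.
Each member of $\FF\cup\MM$ is a fixpoint of $\Phi$, and hence a model of
$P$. Let $R\in\FF$. By (a), $I\circ T_P(R)=I\circ R=R$. By (b),
$R\leq_k\Phi(I\otimes R)$. So every model $M$ of $P$ above $I\otimes R$
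satisfies $R\leq_k\Phi(M)\leq_k M$. Thus $R$ is inertial and, by Theorem
\ref{char}, justified. \hfill$\Box$

\medskip
For consistent revisions we can prescribe the family exactly.

\begin{theorem}\label{exact}
Let $\TT$ be modular and $U$ finite, and let $I$ be a valuation. A set
$\FF$ of consistent valuations is the set of all consistent $P$-justified
revisions of $I$, for some program $P$, if and only if it satisfies (a)
and
\begin{enumerate}
\item[(c)] $I\otimes R\not\leq_k I\otimes R'$ for all distinct
$R,R'\in\FF$.
\end{enumerate}
\end{theorem}
Proof. $(\Rightarrow)$ Condition (a) holds by Lemma \ref{support}. Let
$R,R'\in\FF$ and $I\otimes R\leq_k I\otimes R'$. By Theorem \ref{main}(1),
$R\leq_k R'$ and $I\otimes R'=I\otimes R$. Exchanging the roles of $R$ and
$R'$, we get $R=R'$.\\
$(\Leftarrow)$ Condition (c) implies (b) with $\MM=\emptyset$. Let $P$ be
the program constructed in the previous proof. All members of $\FF$ are
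$P$-justified revisions of $I$. Let $B$ be any consistent $P$-justified
revision of $I$. Then $\Phi(B)\leq_k B$, so $B$ is the meet of the set
${\cal G}=\{R\in\FF:B\leq_k R\}$. Since $V_\top$ is inconsistent,
${\cal G}$ is not empty. If $R,R'\in{\cal G}$, then the consistency of $R$
and Lemma \ref{support} give
\[
I\otimes R\leq_k I\otimes -R\leq_k I\otimes -B\leq_k B\leq_k R' .
\]
By (c), $R=R'$. Thus ${\cal G}$ has one element, and $B\in\FF$.
\hfill$\Box$

\medskip
For the rest of the section let $\TT=\TT_X$ with $X$ finite. For a
valuation $B$ and a pair $p=(a,x)\in U\times X$, let $B[p]$ be the set of
those $s\in\{\inn,\out\}$ for which $x\in B(s(a))$. It is the opinion of
the expert $x$ about the atom $a$. In these terms $\leq_k$ is inclusion at
every $p$. Conflation exchanges $\emptyset$ with $\{\inn,\out\}$ and fixes
the singletons. We denote by $d(B)$ the number of {\em definite} opinions
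($|B[p]|=1$) and by $c(B)$ the number of {\em contradictory} ones
($|B[p]|=2$).

\begin{corollary}\label{count}
Let $\TT=\TT_X$, with $U$ and $X$ finite, and let $d=d(I)$ and $c=c(I)$.
The maximum, over all programs $P$, of the number of $P$-justified
revisions of $I$ is $2^d3^c$. The maximum number of consistent
$P$-justified revisions of $I$ is $\binom{d}{\lfloor d/2\rfloor}2^c$.
\end{corollary}
Proof. Condition (a) says that $R[p]\neq\emptyset$ whenever
$I[p]\neq\emptyset$. So, for a justified revision $R$, the set
$I[p]\cap R[p]$ has at most one, two or three possible values, according
as $|I[p]|$ is $0$, $1$ or $2$. By Theorem \ref{char}, $R$ is determined
by $P$ and $I\otimes R$. This gives the upper bound $2^d3^c$. To attain
it, let $\FF$ consist of all $R$ such that $R[p]=\emptyset$ when
$I[p]=\emptyset$, and $R[p]$ is a nonempty superset of
$\{\inn,\out\}\setminus I[p]$ otherwise. This family has $2^d3^c$ members
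and satisfies (a). It satisfies (b) with $\MM=\emptyset$, because
$R[p]\setminus I[p]$ does not depend on $R\in\FF$. Now apply Theorem
\ref{complete}.

If $R$ is a consistent justified revision, then $R[p]$ is a singleton
whenever $I[p]\neq\emptyset$. Fix one of the $2^c$ choices of these
singletons at the contradictory opinions of $I$. To each revision making
this choice, assign the set of definite opinions of $I$ that it retains.
By (c), the sets assigned to distinct revisions are incomparable. By
Sperner's theorem \cite{sp28}, an antichain of subsets of a $d$-element
set has at most $\binom{d}{\lfloor d/2\rfloor}$ members. This gives the
second upper bound. To attain it, take all $R$ such that $R[p]$ is empty
when $I[p]$ is empty and a singleton otherwise, and such that $R$ retains
exactly $\lfloor d/2\rfloor$ definite opinions of $I$. This family
satisfies (a) and (c), so Theorem \ref{exact} applies. \hfill$\Box$

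\medskip
Let us say that $I$ {\em can be shifted} to $J$ if for every program $P$
there is a program $P'$, over the same $U$ and $\TT$, such that the
$P$-justified revisions of $I$ are in one-to-one correspondence with the
$P'$-justified revisions of $J$. Here all revisions count, consistent or
not. Without annotations, any database can be shifted to any other
\cite{mpt99}. With annotations, a sufficient condition is that $J$ be the
image of $I$ under an order isomorphism preserving conflation
\cite[Theorem 6.4]{mpt02}. We show that, in the finite Boolean case, this
condition is also necessary for shifts to exist in both directions.

\begin{theorem}\label{shift}
Let $\TT=\TT_X$, with $U$ and $X$ finite. For valuations $I$ and $J$ the
following conditions are equivalent.
\begin{enumerate}
\item Each of $I$ and $J$ can be shifted to the other.
\item $d(I)=d(J)$ and $c(I)=c(J)$.
\item $J=\psi(I)$ for some order automorphism $\psi$ of the lattice of
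valuations that commutes with conflation.
\end{enumerate}
\end{theorem}
Proof. If (1) holds, then $2^{d(I)}3^{c(I)}=2^{d(J)}3^{c(J)}$ by Corollary
\ref{count}. Uniqueness of prime factorization gives (2).

If (2) holds, there is a permutation $\pi$ of $U\times X$ with
$|J[\pi(p)]|=|I[p]|$ for all $p$. For each $p$ choose a permutation
$\sigma_p$ of $\{\inn,\out\}$ that maps $I[p]$ onto $J[\pi(p)]$. The
formula $\psi(B)[\pi(p)]=\sigma_p(B[p])$ defines a mapping as in (3).

The implication from (3) to (1) is essentially
\cite[Theorem 6.4]{mpt02}. Given $P$, use Lemma \ref{anyop} to find $P'$
with $T_{P'}=\psi T_P\psi^{-1}$. By Lemma \ref{operator}, justified
revisions are defined in terms of the operator of the program, the
ordering and conflation alone. Hence $\psi$ maps the $P$-justified
revisions of $I$ onto the $P'$-justified revisions of $J$. The same
argument applies to $\psi^{-1}$. \hfill$\Box$

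\section{Conclusions and further research}\label{concl}

The minimality principle for annotated revision programs needs neither a
Boolean complement nor a consistent initial valuation. It extends to
inconsistent revisions once conflicts are taken into account. The property
of the lattice on which it depends is exactly modularity. Over modular
lattices, a justified revision is the least model containing what it
shares with the initial valuation, and minimality is a consequence of this
fact.

Some questions remain. Theorem \ref{exact} describes the possible sets of
consistent revisions. When inconsistent revisions are included, Theorem
\ref{complete} describes only the subsets of the possible sets, and we do
not have an exact characterization. We also do not know whether conditions
(1) and (3) of Theorem \ref{shift} remain equivalent for finite lattices
that are not Boolean. Finally, Remark \ref{alllattices} suggests that over
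non-modular lattices inertial revisions may be the better semantics, and
they deserve a separate study.

\end{document}
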